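\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\dom}[1]{D(#1)}
\newcommand{\Mcl}{M_{\mathrm{cl}}}
\newcommand{\Scl}{S_{\mathrm{cl}}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title[Stabilization of monotone control systems: a short proof]{A short proof of input-constrained stabilization for monotone control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Preuster, Gernandt and Schaller on maximal monotone control systems with bounded, colocated input and output. The theorem states that saturated output feedback globally stabilizes a controlled equilibrium if the equilibrium input is an interior point of the closed convex constraint set and the closed loop has the vanishing output vanishing state property. The proof rests on one observation: along a strong solution the control error is square integrable and Lipschitz continuous, so it tends to zero and the saturation eventually switches off. An example shows that the interior point assumption cannot be dropped.
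\end{abstract}

\maketitle

\section{Introduction}
\noindent Many dissipative models, linear or not, can be written as evolution equations driven by a maximal monotone operator on a Hilbert space. If such a model is observed through the adjoint of its input operator, then feeding back the negative output removes energy. When the actuator is limited, this feedback has to be cut off, and one asks whether enough damping survives.

For linear dynamics the question has a long history; see Slemrod~\cite{Slemrod}, Curtain and Zwart~\cite{CZ}, Marx, Andrieu and Prieur~\cite{MAP} and, for decay rates, Paunonen and Seifert~\cite{PS}. Preuster, Gernandt and Schaller~\cite{PGS} treated the nonlinear systems
\begin{equation*}
  \dot x(t)=-M(x(t))+Bu(t),\qquad\qquad y(t)=B^*x(t),
\end{equation*}
with $M$ maximal monotone and $B$ linear and bounded. Given a closed convex constraint set $F$ with projection $P_F$ and a controlled equilibrium $(x^\star,u^\star)$, they close the loop with
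\begin{equation*}
  u=P_F\bigl(u^\star-B^*(x-x^\star)\bigr).
\end{equation*}
Their main result \cite[Thm.~3.7]{PGS} asserts that all trajectories converge to $x^\star$, provided that $u^\star\in\operatorname{int}F$ and that the closed loop has the vanishing output vanishing state (VOVS) property.

The proof in \cite{PGS} is the only one we know of in this generality. It locates the zero set of the closed-loop operator, projects the trajectory onto that set, and verifies the hypothesis of a modified form of a convergence theorem of Pazy~\cite{Pazy}. The modification is justified by reference to Pazy's proof. Moreover, in the version of March 2026, convergence of the output is derived along a sequence of times, whereas the VOVS property invoked next requires convergence as $t\to\infty$.

The contribution of this note is a direct proof of the same theorem under the same hypotheses. We follow the control rather than the state. The energy balance makes $\|u(t)-u^\star\|$ square integrable, and along a strong solution this function is Lipschitz continuous, so it tends to zero. Once $u(t)$ is in the interior of $F$, the projection is inactive and the output error equals $u^\star-u(t)$. This yields the full limit required by the VOVS property. The zero set, Pazy's theorem and its modification are not needed. From monotone operator theory we use only Minty's criterion and the generation theorem, which are already required to define the closed-loop semigroup.

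The ingredients are not new. The dissipation inequality \eqref{eq:key} below is contained in the computations of \cite{PGS}, where it serves to check Pazy's condition; we derive it again and integrate it in time. Combining an energy balance with Barb\u{a}lat's lemma~\cite{Barbalat} is a classical technique, and the version for square integrable Lipschitz functions, whose one-line proof we include, is that of Tao~\cite{Tao}; see also \cite{FW}. For linear dynamics, the energy balance and the bound on $\|\dot x\|$ are also used in \cite{PS}.

Section~\ref{sec:basics} collects the standard facts we need. The theorem is proved in Subsection~\ref{subsec:main}, which does not depend on anything that follows it. Subsection~\ref{subsec:cons} records two by-products of the proof, and Section~\ref{sec:ex} discusses examples in which $F$ has empty interior.

\section{Notation and preliminaries}\label{sec:basics}
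\noindent Let $X$ and $U$ be real Hilbert spaces; in the complex case, take real parts of all inner products. An operator $W:X\supset\dom W\to X$ is \textit{monotone} if $\langle W(x)-W(z),x-z\rangle\ge0$ for all $x,z\in\dom W$, and \textit{maximal monotone} if, in addition, its graph has no proper monotone extension. We use two textbook results.

\smallskip
\noindent\textit{Minty's criterion} \cite[Prop.~2.2]{Brezis}. A monotone operator $W$ is maximal if and only if $\lambda I+W$ is onto for some, equivalently for every, $\lambda>0$. In that case $(\lambda I+W)^{-1}$ is Lipschitz continuous with constant $1/\lambda$.

\smallskip
\noindent\textit{Generation theorem} \cite[Thm.~3.1]{Brezis}. Let $W$ be maximal monotone and $x_0\in\dom W$. There is a unique Lipschitz continuous function $x:[0,\infty)\to X$ with values in $\dom W$ such that $x(0)=x_0$ and $\dot x=-W(x)$ almost everywhere. This \textit{strong solution} satisfies $\|W(x(t))\|\le\|W(x_0)\|$ for all $t\ge0$. The maps $x_0\mapsto x(t)$ are nonexpansive, and their continuous extensions to $\overline{\dom W}$ form the \textit{semigroup generated by $-W$}.

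\smallskip
Let $F\subset U$ be nonempty, closed and convex. The projection $P_Fv\in F$ of $v\in U$ is characterized by $\langle v-P_Fv,\,p-P_Fv\rangle\le0$ for all $p\in F$. Choosing $p=P_Fw$ and adding the same inequality with $v$ and $w$ exchanged gives
\begin{equation}\label{eq:firm}
  \langle P_Fv-P_Fw,\,v-w\rangle\ge\|P_Fv-P_Fw\|^2,\qquad v,w\in U.
\end{equation}
In particular, $P_F$ is nonexpansive. If $P_Fv$ is an interior point of $F$, we may instead choose $p=P_Fv+\varepsilon(v-P_Fv)$ with small $\varepsilon>0$. Hence
\begin{equation}\label{eq:inactive}
  P_Fv\in\operatorname{int}F\qquad\text{implies}\qquad P_Fv=v.
\end{equation}

\section{Saturated feedback for monotone control systems}\label{sec:maxmon}
\noindent We adopt the setting and terminology of \cite{PGS}.

\begin{defn}
A \textit{maximal monotone control system} $(M,B)$ is a system
\begin{equation*}
  \ddt x(t)=-M(x(t))+Bu(t),\qquad y(t)=B^*x(t),
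\end{equation*}
in which $M:X\supset\dom M\to X$ is maximal monotone and $B:U\to X$ is linear and bounded. A pair $(x^\star,u^\star)\in\dom M\times U$ with $M(x^\star)=Bu^\star$ is a \textit{controlled equilibrium}.
\end{defn}

\textbf{Problem formulation}. Throughout this section, we fix such a system, a closed convex set $F\subset U$ and a controlled equilibrium $(x^\star,u^\star)$ with $u^\star\in F$. The saturated feedback and the closed-loop operator are
\begin{equation*}
  k(x)\coloneqq P_F\bigl(u^\star-B^*(x-x^\star)\bigr),\qquad
  \Mcl(x)\coloneqq M(x)-Bk(x),\qquad \dom{\Mcl}\coloneqq\dom M.
\end{equation*}
The map $k:X\to F$ is Lipschitz continuous with constant $\|B\|$, and $k(x^\star)=u^\star$, so that $\Mcl(x^\star)=0$. The task is to show that the solutions of $\dot x=-\Mcl(x)$ converge to $x^\star$.

\subsection{Main result: A direct proof of stabilization}\label{subsec:main}
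\noindent We begin with the dissipation inequality, which also shows that the closed loop is well posed.

\begin{lem}\label{lem:key}
The operator $\Mcl$ is maximal monotone, and
\begin{equation}\label{eq:key}
  \langle\Mcl(x)-\Mcl(z),\,x-z\rangle\ge\|k(x)-k(z)\|^2,\qquad x,z\in\dom M.
\end{equation}
\end{lem}
\begin{proof}
Since $M$ is monotone, the left-hand side is at least $\langle k(x)-k(z),-B^*(x-z)\rangle$. The arguments of $P_F$ in $k(x)$ and $k(z)$ differ by $-B^*(x-z)$, so \eqref{eq:key} follows from \eqref{eq:firm}. For $\lambda>\|B\|^2$ and $f\in X$, the map $x\mapsto(\lambda I+M)^{-1}(f+Bk(x))$ is a strict contraction of $X$. Its fixed point solves $\lambda x+\Mcl(x)=f$, and Minty's criterion gives maximality.
\end{proof}

Let $(\Scl(t))_{t\ge0}$ be the semigroup on $\overline{\dom M}$ generated by $-\Mcl$. It is nonexpansive and fixes $x^\star$, so $x^\star$ is Lyapunov stable.

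\begin{defn}
The closed loop has the \textit{VOVS property at $x^\star$} if, for every $x_0\in\overline{\dom M}$,
\begin{equation*}
  \lim_{t\to\infty}B^*(\Scl(t)x_0-x^\star)=0\qquad\text{implies}\qquad\lim_{t\to\infty}\Scl(t)x_0=x^\star.
\end{equation*}
\end{defn}

We can now prove the theorem of Preuster, Gernandt and Schaller.

\begin{thm}[{\cite[Thm.~3.7]{PGS}}]\label{thm:main}
Let $(M,B)$ be a maximal monotone control system, let $F\subset U$ be closed and convex, and let $(x^\star,u^\star)\in\dom M\times\operatorname{int}F$ be a controlled equilibrium. If the closed loop has the VOVS property at $x^\star$, then $\Scl(t)x_0\to x^\star$ as $t\to\infty$ for every $x_0\in\overline{\dom M}$.
\end{thm}
\begin{proof}
\textit{Step 1: The control converges.} Let $x_0\in\dom M$, and put $x(t)=\Scl(t)x_0$, $u(t)=k(x(t))$ and $e(t)=\|u(t)-u^\star\|$. By \eqref{eq:key} with $z=x^\star$,
\begin{equation*}
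  \ddt\,\tfrac12\|x(t)-x^\star\|^2=-\langle\Mcl(x(t)),\,x(t)-x^\star\rangle\le-e(t)^2
\end{equation*}
for almost every $t$, so $e^2$ is integrable on $(0,\infty)$. Since $x$ and $k$ are Lipschitz continuous, so is $e$, say with constant $L$. Then $|\ddt e^3|\le3Le^2$ is integrable, so $e(t)^3$ has a limit as $t\to\infty$. This limit is zero because $e^2$ is integrable. Thus $u(t)\to u^\star$.

\smallskip
\textit{Step 2: The saturation switches off.} As $u^\star\in\operatorname{int}F$, we have $u(t)\in\operatorname{int}F$ for all large $t$. For these $t$, \eqref{eq:inactive} gives
\begin{equation*}
  B^*(x(t)-x^\star)=u^\star-u(t),
\end{equation*}
which tends to zero. By the VOVS property, $x(t)\to x^\star$.

\smallskip
\textit{Step 3: Density.} Let $x_0\in\overline{\dom M}$. For every $z_0\in\dom M$, Step~2 and nonexpansiveness give
\begin{equation*}
  \limsup_{t\to\infty}\|\Scl(t)x_0-x^\star\|=\limsup_{t\to\infty}\|\Scl(t)x_0-\Scl(t)z_0\|\le\|x_0-z_0\|.
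\end{equation*}
Letting $z_0\to x_0$ finishes the proof.
\end{proof}

\subsection{Consequences of the proof}\label{subsec:cons}
\noindent Step~1 uses neither the interior point assumption nor the VOVS property, and Step~2 uses the latter only in its last sentence. This has the following consequence. For linear $M$, the passage from (c) to (b) is of the type obtained in \cite{CZ}; see the proof of \cite[Thm.~2.1]{PS}.

\begin{cor}
The control $k(\Scl(t)x_0)$ converges to $u^\star$ for every $x_0\in\overline{\dom M}$. If $u^\star\in\operatorname{int}F$, then the following are equivalent:
\begin{itemize}
  \item[(a)] the closed loop has the VOVS property at $x^\star$;
  \item[(b)] all trajectories of the closed loop converge to $x^\star$;
  \item[(c)] all trajectories of the unconstrained closed loop, in which $F$ is replaced by $U$, converge to $x^\star$.
\end{itemize}
\end{cor}
\begin{proof}
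The first claim follows from Step~1 and density, because $\|k(\Scl(t)x_0)-k(\Scl(t)z_0)\|\le\|B\|\,\|x_0-z_0\|$. Theorem~\ref{thm:main} shows that (a) implies (b), and the converse is trivial. To compare (b) and (c), it suffices by Step~3 to consider strong solutions. Steps~1 and~2, applied to $F$ and to $U$, show that $B^*(x(t)-x^\star)\to0$ along every strong solution $x$ of either loop. Hence $u^\star-B^*(x(t)-x^\star)\in F$ from some time on. From that time on, $x$ is also a strong solution of the other loop, and the equivalence follows.
\end{proof}

If $u^\star$ is not an interior point, only Step~2 has to be replaced. Compactness, the usual hypothesis in arguments of LaSalle type \cite{Slemrod,MAP}, provides a substitute.

\begin{prop}\label{prop:compact}
Theorem~\ref{thm:main} remains true if the assumption $u^\star\in\operatorname{int}F$ is replaced by the following two conditions:
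\begin{itemize}
  \item[(i)] $P_F(u^\star-v)=u^\star$ holds if and only if $v=0$;
  \item[(ii)] for every $R>0$, the set $\{B^*x: x\in\dom M,\ \|x\|+\|M(x)\|\le R\}$ is relatively compact in $U$.
\end{itemize}
\end{prop}
\begin{proof}
By (i), $u^\star\in F$. Along a strong solution, $x(t)$ and $\Mcl(x(t))$ are bounded, and hence so is $M(x(t))$. By (ii), $B^*(x(t)-x^\star)$ stays in a compact set. By Step~1 and continuity of $P_F$, each of its cluster points $v$ for $t\to\infty$ satisfies $P_F(u^\star-v)=u^\star$, so $v=0$ by (i). Thus $B^*(x(t)-x^\star)\to0$, and we conclude by the VOVS property and Step~3.
\end{proof}

\section{Examples}\label{sec:ex}
\noindent We consider pointwise constraints. For an open set $\Omega_c\subset\mathbb R^d$ and real numbers $a<0<b$, let
\begin{equation}\label{eq:box}
  F=\{u\in L^2(\Omega_c): a\le u\le b\ \text{a.e.}\}.
\end{equation}
This set has empty interior, since a modification on a set of small measure can violate the bounds while being small in $L^2(\Omega_c)$. The projection $P_F$ is pointwise truncation, so condition (i) of Proposition~\ref{prop:compact} holds whenever $a<u^\star<b$ almost everywhere.

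\subsection{Heat and wave equations}
\noindent The heat and wave equations in \cite[Subsecs.~4.2 and~4.3]{PGS} are posed on bounded domains $\Omega\supset\Omega_c$ with constraints of the form \eqref{eq:box}. They are therefore not covered by Theorem~\ref{thm:main}, but they do satisfy both conditions of Proposition~\ref{prop:compact}. Indeed, the data chosen there satisfy $a<u^\star<b$. For the heat equation, $M$ is the Neumann Laplacian on the unit square, $B^*x=x|_{\Omega_c}$, and $\|\nabla x\|_{L^2}^2=\langle M(x),x\rangle$. For the wave equation, $X=H_0^1(\Omega)\times L^2(\Omega)$, $M(x)=(-x_2,-\Delta x_1)$, $B^*x=x_2|_{\Omega_c}$, and $\|\nabla x_2\|_{L^2}\le\|M(x)\|$. In both cases Rellich's theorem gives (ii). Hence, for these two systems as well, the VOVS property of the closed loop implies convergence to $x^\star$.

\subsection{A transport equation that is not stabilized}
\noindent It is known that pointwise saturation can destroy uniform stability~\cite{JSV}. The following example shows that it can also destroy convergence. Thus the interior point assumption in Theorem~\ref{thm:main} cannot be dropped, nor can it be replaced by condition (i) alone.

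Let $X=U=L^2(0,1)$, $B=I$, $x^\star=u^\star=0$, and let $F$ be given by \eqref{eq:box} with $a=-1$ and $b=1$. Extending functions by zero, define
\begin{equation*}
  (T(t)x)(\omega)=e^{t/2}x(e^t\omega),\qquad\omega\in(0,1),\quad t\ge0.
\end{equation*}
This is a strongly continuous semigroup of linear isometries. If $-M$ denotes its generator, then $M$ is densely defined and maximal monotone. The VOVS property holds trivially because $B^*=I$. For $x_0\in\dom M$, the closed-loop solution satisfies
\begin{equation*}
  x(t)=T(t)x_0+\int_0^tT(t-s)P_F(-x(s))\,\mathrm ds,
\end{equation*}
and it is the limit of the Picard iterates for this equation, starting from $T(\cdot)x_0$. At time $t$, every iterate vanishes almost everywhere on $(e^{-t},1)$, because $P_F$ does not enlarge supports and $T(t-s)$ shrinks them by the factor $e^{-(t-s)}$. The same is therefore true of $x(t)$. Consequently, $\|P_F(-x(s))\|\le e^{-s/2}$, and
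\begin{equation*}
  \|x(t)\|\ge\|x_0\|-\int_0^te^{-s/2}\,\mathrm ds\ge\|x_0\|-2,\qquad t\ge0.
\end{equation*}
If $\|x_0\|>2$, the solution does not converge to $x^\star$.

\end{document}
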